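# The Measure of a Lottery: Path-Specific Fairness on Infinite Covariate Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A prominent objection to causal definitions of fairness is that they force decisions to be made by lottery. The objection rests on a theorem about finite covariate spaces, and on an extension that requires a uniformity assumption. We ask whether it holds for almost every distribution, in the sense of prevalence, when covariates take infinitely many values. There are three cases. If every causal path from the protected attribute to the covariates is prohibited, noisy counterfactuals always force a lottery. If some path is permitted and there are at least three groups, they almost always do. With two groups, they almost never do: the fair policies form an infinite-dimensional family, and lotteries are strongly Pareto dominated by other fair policies. This last answer reverses if the observed distribution is held fixed, so we also examine parametric models. In a linear Gaussian model of college admissions, there is a sharp noise threshold below which the lottery theorem fails, and exactly fair policies can come arbitrarily close to the Pareto frontier. A weaker objection survives: up to mixing with lotteries, at most one fair policy is monotone in the test score.

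## 1. Introduction

In admissions, hiring, and lending, the information available to a decision maker is often shaped by race or gender. Counterfactual fairness asks that decisions be unchanged, in expectation, if such an attribute were altered (Kusner et al., 2017). Path-specific fairness asks this only along a designated set of causal paths (Nabi and Shpitser, 2018; Chiappa, 2019; Wu et al., 2019). A college might, for example, accept the influence of academic preparation on test scores while objecting to the influence of test coaching.

Corbett-Davies et al. (2023), building on Nilforoshan et al. (2022), give two arguments against these criteria. The first is that fair policies are Pareto dominated for *almost every* distribution, where the phrase has the meaning given to it by the theory of prevalence. The second, which we call the *lottery theorem*, concerns fairness conditional on all covariates. It says that when counterfactual scores are noisy, a fair college must admit everyone with the same probability. The proof starts from an applicant whose chance of admission is greatest. When scores take infinitely many values there may be no such applicant, and the authors' extension to that case adds a uniformity assumption.

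Here we hold the second argument to the standard of the first. *Is the lottery theorem true for almost every distribution?*

After fixing notation in Section 2, we answer this question in Section 3. The answer depends on which paths are permitted and on the number of groups. With two groups and a permitted path, as in the admissions example that motivated the lottery theorem, its conclusion is false for almost every distribution. Some exactly fair policy then admits a class that is both more diverse and better prepared than a lottery's class of the same size. In Section 4, we show that the lottery theorem also fails in ordinary linear models, and by a wide margin. In Section 5, we discuss what remains of the objection, and what our results imply for scores recorded on a finite scale.

*Contributions.* Our main contribution is Theorem 4, which determines the typical behavior of path-specific fairness for every number of groups. The closest results are Theorem 11 and Appendix G of Corbett-Davies et al. (2023), from which we take the idea of viewing counterfactuals as a Markov chain. Those authors note that deterministic counterfactuals escape their theorem. Our results concern fully noisy counterfactuals, and do not contradict any of their theorems. Our second contribution is to show that the failure can be large, and to identify the constraint that replaces the lottery.

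We draw on several ideas from outside the fairness literature. The link between bounded harmonic functions and the ways a Markov chain can escape to infinity is classical (Blackwell, 1955). Earlier work on typical Markov operators uses Baire category and finds ergodic behavior (Bartoszek, 1981; Szarek, 2005), the opposite of what we find under prevalence. The nearest precedent we know for this reversal is due to Dougherty and Mycielski (1994), who showed that almost every permutation of the integers has infinitely many infinite cycles. The Gaussian criterion in Section 4 is a discrete-time version of a Liouville theorem of Priola and Zabczyk (2004). What is new there is that simple causal models fall on both sides of it.

## 2. Path-Specific Fairness and Lotteries

### 2.1 Formal Setting

An applicant has a group $A\in\mathcal A=\{0,\dots,k-1\}$, with $k\ge2$, and a score $T$ in a Borel set $S\subseteq\mathbb R^n$. The college observes $X=(A,T)\in\mathcal X=\mathcal A\times S$ and admits the applicant with probability $d(X)\in[0,1]$. We equip $S$ with a reference probability measure $\lambda$ that is **not concentrated on finitely many points**. Thus $S$ could be $\mathbb R^n$, a bounded interval, or the integers. Integrals are taken with respect to $\lambda$ on $S$ and counting measure on $\mathcal A$.

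These variables come from a causal DAG with independent exogenous variables, in which $A$ is a root and the decision $D$ has parents $A$ and $T$. Given a set $\Pi$ of paths from $A$ to $D$, let $T_{a'}$ be the score obtained by propagating the value $a'$ along edges that lie on paths in $\Pi$, and factual values along all other edges. In particular, $T_A=T$. We write $X_{a'}=(a',T_{a'})$. As in the lottery theorem, the counterfactual applicant carries the label $a'$, so $\Pi$ includes the edge $A\to D$.

**Definition 1.** A policy $d$ is *fair* if, for every $a'\in\mathcal A$,
$$\mathbb E[d(X_{a'})\mid X]=d(X)\quad\text{a.s.}\tag{1}$$
It is a *lottery* if $d(X)$ is a.s. constant.

This is path-specific fairness with $W=X$ in the notation of Corbett-Davies et al. (2023).

Let $\mathbf V=L^1(\mathcal A\times S^k)$, and let $\mathbf Q\subseteq\mathbf V$ be the set of probability densities for $(A,T_0,\dots,T_{k-1})$. We call $f\in\mathbf Q$ a *model*, and say it is *noisy* if $f>0$ a.e. We write $\pi_f$ for the density of $X$, and $H_f\subseteq L^\infty(\mathcal X)$ for the vector space of bounded solutions of Eq. (1). Any element of $H_f$ can be shifted and rescaled into a fair policy. A noisy model therefore forces a lottery exactly when $\dim H_f=1$.

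### 2.2 The Lottery Theorem and Typical Distributions

When there are finitely many scores, every noisy model forces a lottery (Nilforoshan et al., 2022, Theorem 2; Corbett-Davies et al., 2023, Theorem 11). The reason is that the maximum of $d$ is an average, with positive weights, of its values on any other group.

The known extension to infinite spaces assumes in addition that the counterfactual laws are *uniformly* absolutely continuous. A set of scores that is rare in group $a'$ must be an unlikely counterfactual for all applicants from other groups, uniformly over those applicants. To ask what happens without this assumption, we use the same notion of genericity as Corbett-Davies et al., which goes back to Christensen (1972) and Hunt et al. (1992).

**Definition 2** (Anderson and Zame, 2001). Let $\mathbf C\subseteq\mathbf V$ be closed and convex. A universally measurable set $\mathbf E\subseteq\mathbf C$ is *shy* in $\mathbf C$ if, for each $c\in\mathbf C$, each $\delta\in(0,1]$, and each neighborhood $U$ of $c$, some Borel probability measure with compact support in $U\cap((1-\delta)c+\delta\mathbf C)$ gives measure zero to every translate of $\mathbf E$. Subsets of shy sets are also called shy. A property holds for *almost every* element of $\mathbf C$ if it holds outside a shy set.

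Anderson and Zame show that a countable union of shy sets is shy, and that the complement of a shy set is dense.

## 3. Fair Decisions in the Absence of Parametric Structure

### 3.1 Permitted Paths

Call a directed path from $A$ to $T$ *prohibited* if each of its edges lies on a path in $\Pi$, and *permitted* otherwise. We assume some path is prohibited, since otherwise $T_{a'}=T$.

**Proposition 3.** *If no path from $A$ to $T$ is permitted, then every noisy model arising from the DAG forces a lottery. If some path is permitted, then every $f\in\mathbf Q$ arises from structural equations on the DAG.*

The proof is in Appendix A. The first case is counterfactual fairness, for which the uniformity assumption is therefore unnecessary. The second case shows that $\mathbf Q$ is the appropriate space of models for every other choice of $\Pi$.

Our running example is the admissions DAG of Corbett-Davies et al. Race affects education $E$, which affects the score both directly and through preparation $M$. The path $A\to E\to T$ is prohibited, and the path $A\to E\to M\to T$ is permitted.

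### 3.2 Two Groups and Three Groups

We now state our main result.

**Theorem 4.**

1. *Suppose $k=2$. Then almost every $f\in\mathbf Q$ is noisy and has $\dim H_f=\infty$.*
2. *Suppose $k=2$, and let $\phi_1,\dots,\phi_r\in L^\infty(\mathcal X)$ be linearly independent. Then, for almost every $f\in\mathbf Q$, the map*
$$\Phi(h)=\big(\mathbb E[\phi_1(X)h(X)],\dots,\mathbb E[\phi_r(X)h(X)]\big)$$
*sends $H_f$ onto $\mathbb R^r$.*
3. *Suppose $k\ge3$. Then almost every $f\in\mathbf Q$ forces a lottery.*

By the first part, the uniformity assumption of Section 2.2 fails for almost every two-group model. By the second, a college with any finite list of linearly independent objectives can move away from a lottery in whichever direction it prefers, and remain exactly fair.

In the admissions example, let $m(x)$ be a bounded academic index that is not a.e. a function of group alone.

**Corollary 5.** *Suppose $k=2$. For almost every model and every $p\in(0,1)$, there is a fair policy $d$ with*
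$$\mathbb E[d(X)]=p,\qquad \mathbb E[d(X)\mathbb 1_{A=1}]>p\Pr(A=1),\qquad \mathbb E[d(X)m(X)]>p\,\mathbb E[m(X)].$$

To see this, apply Theorem 4 to the functions $1$, $\mathbb 1_{A=1}$, and $m$. Choose $h\in H_f$ with $\Phi(h)=(0,1,1)$, and set $d=p+\epsilon h$ for small $\epsilon>0$. Every committee member who values both diversity and preparation strictly prefers $d$ to the lottery.

Theorem 4 is proved in Appendix B. To see the idea, take two groups and consider the *counterfactual chain*, which moves from $x$ to a draw from the law of $X_{1-A}$ given $X=x$. Fair policies are harmonic functions of this chain. If the chain can escape along several different routes, then the probability of taking a given route is a non-constant fair policy.

Our perturbation plants infinitely many such routes. It puts mass $2^{-i}$ on the $i$-th step, at a location chosen at random from $4^i$ disjoint candidates. Any fixed model has expected mass at most $4^{-i}$ there, so the planted steps eventually dominate. We then use rank-one perturbations to show that the resulting policies move every combination of the objectives.

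With three groups, the same device has the opposite effect. Each applicant now has at least two counterfactuals, which must be admitted at the same rate. By planting rare applicants whose counterfactuals lie in prescribed sets, we force the policy to have the same average on all of those sets.

Theorem 4 gives no lower bound on the gain over a lottery. The next result shows that no observed distribution limits that gain.

**Proposition 6.** *Fix $k\ge2$, a positive density $\pi$ on $\mathcal X$, and a policy $d$ that is not a lottery. The following are equivalent.*

1. *The policy $d$ is fair in some noisy model with $\pi_f=\pi$.*
2. *The policy $d$ has the same essential infimum $d_-$ and essential supremum $d_+$ in every group, and $d_-<d<d_+$ a.e.*

*Every policy is an $L^1(\pi)$ limit of policies satisfying these conditions.*

The maximum principle behind the lottery theorem is thus the only obstruction to fairness. In particular, any Pareto efficient policy is arbitrarily close to one that is exactly fair in a noisy model consistent with the observed distribution.

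### 3.3 The Problem with "Almost Every"

Our perturbations change the observed distribution on rare sets of applicants, and this is essential.

**Proposition 7.** *Suppose $k=2$.*

1. *For every positive density $\pi$, almost every element of $\mathbf Q_\pi=\{f\in\mathbf Q:\pi_f=\pi\}$ forces a lottery.*
2. *The models that force a lottery contain a dense $G_\delta$ subset of $\mathbf Q$.*

Propositions 6 and 7 are proved in Appendix C. Fubini's theorem is known to fail for shy sets (Christensen, 1972), and here that failure decides a substantive question. A lottery is typically forced given *any* positive observed density, but is typically not forced overall. Genericity alone therefore cannot tell a college what to expect, and so we turn to models of the kind it might fit.

## 4. Fair Decisions in the Presence of Linear Structure

In this section $S=\mathbb R^n$, and $\lambda$ is equivalent to Lebesgue measure. A model is *Gaussian* if each group has positive probability and, given $A$, the vector $(T_0,\dots,T_{k-1})$ is non-degenerate Gaussian.

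### 4.1 A Spectral Criterion

**Theorem 8.** *Consider a noisy two-group model. Suppose there are matrices $L_0,L_1$ and a constant $C$ such that*
$$\mathbb E\big[\,|T_{1-A}-L_AT|\;\big|\;X\big]\le C\quad\text{a.s.}$$
*Let $\varrho$ be the spectral radius of $L=L_1L_0$.*

1. *If $\varrho>1$, then $\dim H_f=\infty$.*
2. *If the model is Gaussian and $\varrho\le1$, then it forces a lottery.*

*In contrast, when $n=1$ and $k\ge3$, Gaussian models force a lottery for Lebesgue almost every value of their parameters.*

The proof is in Appendix D. In a Gaussian model, the hypothesis holds with $L_a$ the coefficient from regressing the counterfactual score on the actual score in group $a$. The matrix $L$ describes a round trip to the other group and back. When the round trip magnifies differences between applicants, those differences outgrow the noise. Part 1 needs only a moment bound, so it does not depend on the shape of that noise.

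### 4.2 A Stylized Example of College Admissions

We give the admissions DAG the structural equations
$$E=\mu_A+\sigma_AU_E,\qquad M=\beta E+U_M,\qquad T=E+M+U_T.$$
The exogenous variables are independent centered Gaussians, with $\operatorname{Var}(U_E)=1$ and $\operatorname{Var}(U_M+U_T)=\tau^2>0$. We assume $\beta,\sigma_0,\sigma_1>0$ and $\sigma_0\ne\sigma_1$, so that educational opportunity is more variable in one group than in the other.

For an applicant in group $a$, with $a'=1-a$,
$$T_{a'}=T+(\mu_{a'}-\mu_a)+(\sigma_{a'}-\sigma_a)U_E.$$
The model is therefore Gaussian. Put $\kappa=1+\beta$ and $K_a=\operatorname{Var}(T\mid A=a)=\kappa^2\sigma_a^2+\tau^2$. Regressing $T_{a'}$ on $T$ gives the slope and residual variance
$$L_a=\frac{\kappa\sigma_a(\beta\sigma_a+\sigma_{a'})+\tau^2}{K_a}>0,\qquad \Sigma_a=\frac{(\sigma_1-\sigma_0)^2\tau^2}{K_a}.$$
Multiplying out,
$$L_0L_1-1=\frac{\kappa(\sigma_1-\sigma_0)^2\,(\beta\kappa\sigma_0\sigma_1-\tau^2)}{K_0K_1}.$$
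Theorem 8 now gives an exact threshold.

**Corollary 9.** *In this example, fairness forces a lottery if and only if $\tau^2\ge\beta(1+\beta)\sigma_0\sigma_1$.*

If the test is reliable enough, any difference between the two variances, however small, defeats the lottery theorem.

Below the threshold, the gain can be large. Take $\mu_0=\mu_1=0$, let $F$ be the standard normal distribution function, and set
$$d(a,t)=F(t/s_a),\qquad s_a^2=\frac{L_{a'}^2\Sigma_a+\Sigma_{a'}}{(L_0L_1)^2-1}.\tag{2}$$
Then $L_a^2s_a^2=s_{a'}^2+\Sigma_a$, and so
$$\mathbb E[d(a',T_{a'})\mid A=a,T=t]=F\!\left(\frac{L_at}{\sqrt{s_{a'}^2+\Sigma_a}}\right)=d(a,t).$$
This policy is exactly fair and admits half of each group.

The policy $\mathbb 1_{T>0}$ also admits half of each group, and it maximizes the total score of the class. Within group $a$, its gain in total score over a lottery is $\sqrt{K_a/2\pi}$ per applicant. The gain of the fair policy is $K_a/\sqrt{2\pi(K_a+s_a^2)}$, a fraction $\sqrt{K_a/(K_a+s_a^2)}$ of the optimum.

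For instance, take $\beta=\tau=1$, $\sigma_0=2$, and $\sigma_1=1$. Then $(K_0,K_1)=(17,5)$ and $(s_0^2,s_1^2)=(1139/528,\,635/528)$, and the two fractions are about 94% and 90%. As $\tau\to0$, both tend to one. By Proposition 3, counterfactual fairness under the same structural equations retains none of the gain, for any $\tau>0$.

## 5. A Path Forward

### 5.1 Choosing the Cutoff

A college would ordinarily want higher scores not to lower an applicant's chances. That requirement restores much of the rigidity of the finite case.

**Proposition 10.** *Suppose $k=2$, $S=\mathbb R$, and the counterfactual chain has positive, continuous transition densities between the groups with respect to Lebesgue measure. Let $e(x)$ be the probability that the score tends to $+\infty$ when the chain starts at $x$. In a noisy model of this kind, every fair policy that is non-decreasing in the score within each group equals $c_0+c_1e$ a.e., for some constants $c_0,c_1\ge0$.*

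In our example, the only monotone fair policies are therefore mixtures of Eq. (2) with lotteries. The college cannot move the center of the curve or make it steeper. If seats become scarce, it cannot raise its standard, and must instead reject strong applicants at random. The causal model sets the cutoff, without regard to the college's budget or goals.

### 5.2 Rounding the Scores

Recorded scores take finitely many values, so the finite theorem might seem to be the relevant one in practice. That is so only if fairness is imposed with a tolerance that vanishes as the scale is refined.

Let $[T]_1,[T]_2,\dots$ record the cell of $T$ in successively finer finite partitions that together generate the Borel sets of $S$. Call a policy depending only on $(A,[T]_j)$ *$\epsilon$-fair* if, for every $a'$,
$$\mathbb E\,\big|\,\mathbb E[d(X_{a'})-d(X)\mid A,[T]_j]\,\big|\le\epsilon.$$
Fix an integrable utility $u(X)$ and a budget constraint $\mathbb E[d(X)]\le b$. Let $u^*_{j,\epsilon}$ be the supremum of $\mathbb E[u(X)d(X)]$ over feasible $\epsilon$-fair policies at level $j$. Let $u^*$ be the supremum over feasible, exactly fair policies without rounding.

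**Proposition 11.** *In any noisy model,*
$$\lim_{\epsilon\downarrow0}\liminf_{j\to\infty}u^*_{j,\epsilon}=\lim_{\epsilon\downarrow0}\limsup_{j\to\infty}u^*_{j,\epsilon}=u^*.$$

By the lottery theorem, $u^*_{j,0}$ is the value of the best lottery for every $j$. An analysis that discretizes the scores and then imposes exact fairness can thus greatly overstate the cost of fairness, however fine its grid. Propositions 10 and 11 are proved in Appendix E.

## 6. Conclusion

For noisy models on an infinite covariate space, the lottery theorem always holds under counterfactual fairness. Once a path is permitted, it holds almost always with three or more groups, and almost never with two. Our results do not make fair policies efficient. By Proposition 6, a non-constant fair policy in a noisy model randomizes almost every decision, and so differs from any deterministic threshold rule. They do show that the cost of path-specific fairness can be nearly zero, and that it has to be computed from the model at hand. We have not determined the typical behavior of Gaussian models that have both three or more groups and two or more scores.

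## Appendix A. Proof of Proposition 3

Suppose no path is permitted. Then $T_a$ is the ordinary counterfactual score, a function of the exogenous variables other than that of $A$. Hence $(T_0,\dots,T_{k-1})$ is independent of $A$.

Put $Y_a=d(a,T_a)$. Fairness gives $\mathbb E[Y_{a'}\mid T_a]=Y_a$ for all $a\ne a'$. Therefore $\mathbb E[Y_a^2]=\mathbb E[Y_aY_{a'}]=\mathbb E[Y_{a'}^2]$, and so $Y_a=Y_{a'}$ a.s. Since the model is noisy, $d(a,t)=d(a',t')$ for $\lambda^2$-a.e. $(t,t')$. Thus $d$ is constant.

Now suppose some path is permitted. Let each node strictly between $A$ and $T$ return the list of values of those of its parents that are $A$ or descendants of $A$. These lists take finitely many values, and so can be coded as numbers. By induction in topological order, $T$ receives one entry for each directed path from $A$. When $T_{a'}$ is computed for an applicant in group $a$, that entry is $a'$ if the path is prohibited and $a$ if it is permitted. The structural equation for $T$ can therefore read off the pair $(a,a')$.

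Given $f$, give $A$ its marginal law under $f$. Let the exogenous variable of $T$ be an array $(U_{a,a'})$ whose $a$-th row has the law of $(T_0,\dots,T_{k-1})$ given $A=a$, chosen arbitrarily if $\Pr(A=a)=0$. Letting the equation for $T$ return $U_{a,a'}$ realizes $f$. ∎

## Appendix B. Prevalence and the Proof of Theorem 4

We begin with three lemmata. We then prove part 3, which is the simplest, followed by parts 1 and 2.

For a set $B$ of positive measure, $\gamma_B$ denotes the uniform probability density on $B$. We write $\langle\rho,h\rangle=\int\rho h$. We fix a countable algebra generating the Borel sets of $S$, and let $\mathcal B$ consist of its members of positive measure. An integrable function whose integral over each member of $\mathcal B$ vanishes is zero a.e.

### B.1 Shy Sets and Probes

**Lemma 12.** *Let $\mathbf C\subseteq\mathbf V$ be closed and convex, and let $\mathbf E\subseteq\mathbf C$ be universally measurable. Each of the following implies that $\mathbf E$ is shy in $\mathbf C$.*

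1. *There is a random element $\nu$ of a compact subset of $\mathbf C$ such that $\Pr(v+\delta\nu\in\mathbf E)=0$ for all $v\in\mathbf V$ and $\delta\in(0,1]$.*
2. *For some $g\ne0$, the set $\mathbf C$ contains a non-degenerate segment parallel to $g$, and every line parallel to $g$ meets $\mathbf E$ in a countable set.*

**Proof.** For the first claim, the law of $(1-\delta')c+\delta'\nu$ satisfies Definition 2 when $\delta'\le\delta$ is small enough. For the second, take $\nu$ uniform on the segment. ∎

Fix a two-valued function $s:S\to[-1,1]\setminus\{0\}$ with $\int s=0$. Let $\mathbf Q_+$ be the set of models with $\operatorname{ess\,inf}f>0$.

**Lemma 13.** *The set $\mathbf Q_+$ is Borel, and almost every model belongs to it. For each $N$, the sets $\{f:\dim H_f\ge N\}$ and $\{f:\dim\Phi(H_f)\ge N\}$ are $F_\sigma$.*

**Proof.** The set $\mathbf Q_+$ is the union of the closed sets $\{f\ge1/j\}$. Let $g(a,t_0,\dots,t_{k-1})=s(t_0)$. The uniform density lies on a segment in $\mathbf Q$ parallel to $g$. Any line parallel to $g$ meets $\mathbf Q$ in an interval. At an interior point $f$ of that interval, $f\pm\theta g\ge0$ for some $\theta>0$, so $f\ge\theta|g|$ and $f\in\mathbf Q_+$. By Lemma 12, $\mathbf Q\setminus\mathbf Q_+$ is shy.

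Next, give the unit ball of $L^\infty(\mathcal X)$ its weak\* topology, in which it is compact and metrizable. For bounded $\phi$, the quantities $\mathbb E_f[\phi(X)h(X)]$ and $\mathbb E_f[\phi(X)h(X_{a'})]$ each have the form $\langle\Lambda f,h\rangle$, for a bounded linear map $\Lambda:\mathbf V\to L^1(\mathcal X)$. They are thus jointly continuous in $f$ and in $h$ in the ball. In particular, the relation $h\in H_f$ is closed.

By compactness, the following condition on $f$ is closed: there exist $h_1,\dots,h_N$ in the unit ball of $H_f$ whose images under $\Phi$ have Gram determinant at least $1/j$. The union over $j$ is $\{\dim\Phi(H_f)\ge N\}$. For $\dim H_f$, replace $\Phi$ by $h\mapsto(\langle\rho_i,h\rangle)_{i\le l}$, where $(\rho_i)$ is dense in $L^1(\mathcal X)$, and take a further union over $l$. ∎

Our assumption on $\lambda$ provides pairwise disjoint sets $S_{i,j}\subseteq S$ of positive measure, for $i\ge1$ and $1\le j\le4^i$. Choose $J_i$ independently and uniformly from $\{1,\dots,4^i\}$, and put $S_i=S_{i,J_i}$.

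**Lemma 14.** *Fix $v\in\mathbf V$, and let $e_i$ be the integral of $|v|$ over $\{(a,t_0,\dots,t_{k-1}):t_a\in S_i\}$. Then $\sum_i2^ie_i<\infty$ almost surely.*

**Proof.** By disjointness, $\mathbb E[e_i]\le4^{-i}\|v\|_1$. The sum therefore has finite expectation. ∎

Both probes below have the form $\nu=\sum_i2^{-i}\nu_i$, where each $\nu_i\in\mathbf Q$ depends on finitely many of the $J_l$. Such a $\nu$ is a continuous function on the compact space $\prod_i\{1,\dots,4^i\}$, so it takes values in a compact subset of $\mathbf Q$.

### B.2 Three or More Groups

Let $B_1,B_2,\dots$ list each member of $\mathcal B$ infinitely often, and set
$$\nu(a,t_0,\dots,t_{k-1})=\mathbb 1_{a=0}\sum_{i\ge1}2^{-i}\gamma_{S_i}(t_0)\gamma_{B_i}(t_1).$$
Fix $v$ and $\delta$, and work on the almost sure event of Lemma 14. Suppose $f=v+\delta\nu\in\mathbf Q_+$, and let $h\in H_f$ with $|h|\le1$. By Eq. (1),
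$$\mathbb E_f\big[\mathbb 1_{A=0,\,T\in S_i}\,(h(X_1)-h(X_2))\big]=0.$$
Separating the contributions of $v$ and $\delta\nu$ gives
$$\Big|\langle\gamma_{B_i},h(1,\cdot)\rangle-\int h(2,\cdot)\Big|\le2^{i+1}e_i/\delta\longrightarrow0.$$
Each member of $\mathcal B$ occurs infinitely often, so $h(1,\cdot)$ has the same average on all of them and is a.e. constant. By Eq. (1) with $a'=1$, so is $h$.

Lemma 12 now shows that the Borel set $\{f\in\mathbf Q_+:\dim H_f\ge2\}$ is shy. Together with Lemma 13, this proves part 3. ∎

### B.3 Two Groups: Infinite Dimension

When $k=2$, we write elements of $\mathbf V$ as functions $f(x,y)$ of $x=(a,t_a)$ and $y=(1-a,t_{1-a})$, set to zero when $x$ and $y$ are in the same group. For $f\in\mathbf Q_+$ and $\pi=\pi_f$, define
$$Ph(x)=\int\frac{f(x,y)}{\pi(x)}h(y)\,dy,\qquad \rho P(y)=\int\rho(x)\frac{f(x,y)}{\pi(x)}\,dx.$$
These are adjoint contractions on $L^\infty(\mathcal X)$ and $L^1(\mathcal X)$, and $H_f=\{h:Ph=h\}$.

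Write each positive integer as $i=2^lj$ with $j$ odd, and put $C_i=\{l\bmod2\}\times S_i$. The sets $C_i$ are disjoint, and $C_i$ and $C_{2i}$ lie in opposite groups. With $\gamma_i=\gamma_{C_i}$, our probe is
$$\nu(x,y)=\sum_{i\ge1}2^{-i}\gamma_i(x)\gamma_{2i}(y).$$
Again fix $v$ and $\delta$, work on the event of Lemma 14, and suppose $f=v+\delta\nu\in\mathbf Q_+$.

*The chain follows the planted routes.* For $x\in C_i$, put $w(x)=\delta2^{-i}\gamma_i(x)$. Then $f(x,\cdot)=w(x)\gamma_{2i}+v(x,\cdot)$, so $|\pi(x)-w(x)|\le\|v(x,\cdot)\|_1$. Consequently,
$$\Big\|w(x)\frac{f(x,\cdot)}{\pi(x)}-w(x)\gamma_{2i}\Big\|_1\le|w(x)-\pi(x)|+\|v(x,\cdot)\|_1\le2\|v(x,\cdot)\|_1.$$
Integrating over $C_i$ gives $\|\gamma_iP-\gamma_{2i}\|_1\le2^{i+1}e_i/\delta$. Since $P$ is a contraction, for every $l\ge0$,
$$\|\gamma_iP^l-\gamma_{2^li}\|_1\le\eta_i:=\sum_{i'\ge i}2^{i'+1}e_{i'}/\delta.\tag{3}$$
By Lemma 14, $\eta_i\to0$.

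*Each route gives a fair policy.* For odd $j$, let $R_j=\bigcup_{l\ge0}C_{2^lj}$, and let $h_j$ be a weak\* limit point of the averages $N^{-1}\sum_{l<N}P^l\mathbb 1_{R_j}$. Applying $I-P$ to the $N$-th average gives a function bounded by $1/N$. As $P$ is weak\* continuous, $h_j\in H_f$.

For every $l$, the number $\langle\gamma_{2^li},\mathbb 1_{R_j}\rangle$ is one if the odd part of $i$ is $j$, and zero otherwise. By Eq. (3), $\langle\gamma_i,h_j\rangle$ is within $\eta_i$ of that number. Hence, for odd $j$ and $j'$,
$$\lim_{l\to\infty}\langle\gamma_{2^lj'},h_j\rangle=\mathbb 1_{j=j'}.$$
The $h_j$ are therefore linearly independent. By Lemma 12, the Borel set $\{f\in\mathbf Q_+:\dim H_f<\infty\}$ is shy. Together with Lemma 13, this proves part 1. ∎

### B.4 Two Groups: Surjectivity

For $0\le j<r$, let
$$\mathbf E_j=\{f\in\mathbf Q_+:\dim H_f=\infty,\ \dim\Phi(H_f)=j\}.$$
This set is Borel by Lemma 13. In view of part 1, it suffices to show that it is shy.

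Write $\mathcal X_a=\{a\}\times S$. Let $\mathcal G$ be the countable family of non-zero functions
$$g(x,y)=\mathbb 1_B(x)\big(\gamma_C(y)-\gamma_{\mathcal X_{1-a}}(y)\big),\tag{4}$$
where $a\in\{0,1\}$, and $B\subseteq\mathcal X_a$ and $C\subseteq\mathcal X_{1-a}$ are copies of members of $\mathcal B$. Each $g$ is bounded and satisfies $\int g(x,y)\,dy=0$. Thus, if $f\in\mathbf Q_+$ and $|\theta|$ is small, then $f+\theta g$ belongs to $\mathbf Q_+$ and has the same $\pi$ and the same $\Phi$ as $f$.

**Lemma 15.** *For each $f\in\mathbf E_j$, there is a $g\in\mathcal G$ such that $\dim\Phi(H_{f+\theta g})>j$ for all sufficiently small $\theta\ne0$.*

**Proof.** Since $j<r$, some non-zero $\phi$ in the span of $\phi_1,\dots,\phi_r$ satisfies $\langle\pi\phi,h\rangle=0$ for every $h\in H_f$. Since $H_f$ is infinite-dimensional, it contains a non-constant $h_0$ with $\Phi(h_0)=0$. The function $h_0$ is non-constant on each group, because a solution of $Ph=h$ that is constant on one group takes the same value on the other. We proceed in three steps.

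*Step 1: a bounded potential.* Let $q=P(h_0^2)-h_0^2$ and $c=\operatorname{ess\,inf}f$. For $x\in\mathcal X_a$,
$$q(x)=\int\frac{f(x,y)}{\pi(x)}\big(h_0(y)-h_0(x)\big)^2dy\ \ge\ \frac{c}{\pi(x)}\operatorname{Var}_\lambda\big(h_0(1-a,\cdot)\big).$$
Also, $\sum_{l<N}P^lq=P^N(h_0^2)-h_0^2\le\|h_0\|_\infty^2$. It follows that $\sum_lP^l(1/\pi)$ is bounded. For each Borel $B\subseteq\mathcal X$, we may therefore define
$$w_B=\sum_{l\ge0}P^l(\mathbb 1_B/\pi)\in L^\infty(\mathcal X),\qquad\text{so that}\qquad(I-P)w_B=\mathbb 1_B/\pi.$$

*Step 2: the choice of $B$.* Let $\bar z=\sum_l(\pi|\phi|)P^l$. By Step 1,
$$\int\bar z/\pi=\Big\langle\pi|\phi|,\sum_lP^l(1/\pi)\Big\rangle<\infty.$$
Hence $\bar z$ is finite a.e., and so is $\bar zP\le\bar z$. By dominated convergence, $z=\sum_l(\pi\phi)P^l$ is defined a.e. and satisfies
$$z-zP=\pi\phi,\qquad\langle\pi\phi,w_B\rangle=\int_Bz/\pi.$$
The first identity shows that $z\ne0$. The second then gives a group $a$ and a copy $B\subseteq\mathcal X_a$ of a member of $\mathcal B$ with $\langle\pi\phi,w_B\rangle\ne0$. By the choice of $\phi$,
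$$\Phi(w_B)\notin\Phi(H_f).\tag{5}$$

*Step 3: the perturbation.* Since $h_0$ is non-constant on $\mathcal X_{1-a}$, we can choose $C$ so that the functional $\ell(h)=\langle\gamma_C-\gamma_{\mathcal X_{1-a}},h\rangle$ has $\ell(h_0)\ne0$. Define $g$ by Eq. (4). The transition operator of $f+\theta g$ is
$$P_\theta h=Ph+\theta\,\ell(h)\,\mathbb 1_B/\pi.$$
For $h\in H_f$ and small $\theta$, put
$$h^\theta=h+c_\theta(h)\,w_B,\qquad c_\theta(h)=\frac{\theta\,\ell(h)}{1-\theta\,\ell(w_B)}.$$
Then $(I-P)h^\theta=c_\theta(h)\mathbb 1_B/\pi$ and $\theta\,\ell(h^\theta)=c_\theta(h)$. Hence $P_\theta h^\theta=h^\theta$.

For $\theta\ne0$, the vector $\Phi(h_0^\theta)$ is a non-zero multiple of $\Phi(w_B)$. Thus $\Phi(H_{f+\theta g})$ contains $\Phi(w_B)$. It then also contains $\Phi(h)=\Phi(h^\theta)-c_\theta(h)\Phi(w_B)$ for every $h\in H_f$. By Eq. (5), its dimension exceeds $j$. ∎

By Lemma 15, $\mathbf E_j$ is the union, over $g\in\mathcal G$ and $N\ge1$, of the sets
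$$\mathbf E_{j,g,N}=\{f\in\mathbf E_j:f+\theta g\notin\mathbf E_j\text{ whenever }0<|\theta|<1/N\}.$$
Each is obtained from $\mathbf E_j$ by removing the projection of a Borel subset of $\mathbf V\times\mathbb R$. It is therefore coanalytic, and so universally measurable (Kechris, 1995, Theorem 21.10).

Along a line parallel to $g$, distinct points of $\mathbf E_{j,g,N}$ have parameters at least $1/N$ apart, so there are only countably many. By Lemma 12, each $\mathbf E_{j,g,N}$ is shy. Their countable union $\mathbf E_j$ is shy as well, which proves part 2. ∎

## Appendix C. Proofs of Propositions 6 and 7

**Proof of Proposition 6.** Suppose $d$ is fair in a noisy model. For $a\ne a'$, almost every value of $d(a,\cdot)$ is an average of $d(a',\cdot)$ against a positive density. The essential infima therefore agree across groups, as do the suprema. Since $d$ is not a lottery, $d_-<d_+$, and every such average lies strictly between them.

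Conversely, suppose the second condition holds. For each $a'$, consider the densities on $S$ proportional to $\exp(\theta\,d(a',\cdot))$. The mean of $d(a',\cdot)$ under this density is a continuous, strictly increasing function of $\theta\in\mathbb R$, with range $(d_-,d_+)$. Draw $X$ from $\pi$. For each $a'\ne A$, independently draw $T_{a'}$ from the member of this family whose mean is $d(X)$. The resulting model is noisy, and $d$ is fair in it.

For the last claim, take any policy and clip it to $[\epsilon,1-\epsilon]$. Choose disjoint sets $B_1,B_2,\dots\subseteq S$ of positive measure. For $i\ge N\ge2$, redefine the policy to be $1/i$ on $\mathcal A\times B_{2i}$ and $1-1/i$ on $\mathcal A\times B_{2i+1}$. The result satisfies the second condition, and it converges to the original policy in $L^1(\pi)$ as $\epsilon\to0$ and $N\to\infty$. ∎

**Proof of Proposition 7.** We use the notation of Appendix B.3. Suppose that $\pi_f>0$ and that, for some $\epsilon>0$,
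$$f(x,y)\ge\epsilon\,\pi_f(x)\quad\text{for a.e. }x,y\text{ in opposite groups}.\tag{6}$$
This is Doeblin's condition. For $h\in H_f$, it makes the essential oscillation of $h$ on each group at most $1-\epsilon$ times that on the other. Hence $\dim H_f=1$.

For part 1, let $g(x,y)=\pi(x)s(y)$, where $s$ is applied to the score of $y$. The models $\pi(x)(1+\theta s(y))$, for $|\theta|\le1$, form a segment in $\mathbf Q_\pi$ parallel to $g$. As in Lemma 13, an interior point of any segment in $\mathbf Q_\pi$ parallel to $g$ satisfies $f\ge\theta|g|$ for some $\theta>0$, and hence satisfies Eq. (6). The Borel subset of $\mathbf Q_\pi$ where Eq. (6) fails for every $\epsilon$ is therefore shy, by Lemma 12.

For part 2, the set $\{\dim H_f=1\}$ is $G_\delta$ by Lemma 13. It is dense because $\mathbf Q_+$ is dense and, for $f\in\mathbf Q_+$, the model $(1-\epsilon)f(x,y)+\epsilon\,\pi_f(x)$ satisfies Eq. (6). ∎

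**Remark 16.** The finite-dimensional probes used by Corbett-Davies et al. (2023) cannot establish the first part of Theorem 4. Given $g_1,\dots,g_N\in\mathbf V$ with integral zero, put $G=1+\sum_i|g_i|$, and let $f(x,y)$ be proportional to $G(x,y)+\int G(x,y')\,dy'$. Every sufficiently small perturbation $f+\sum_i\theta_ig_i$ satisfies Eq. (6), and so forces a lottery.

## Appendix D. Proof of Theorem 8

Let $T^{(0)}=t,T^{(1)},\dots$ be the scores at successive visits of the counterfactual chain to group $0$, and let $R$ be their transition operator. Restriction to group $0$ identifies $H_f$ with the bounded solutions of $Rh=h$. Write
$$T^{(j)}=LT^{(j-1)}+\xi_j.$$
After changing the transition densities on a null set of starting points, we have $\mathbb E_t|\xi_j|\le(1+\|L_1\|)C$ for all $t$ and $j$.

**Part 1.** Let $W\neq\{0\}$ be the real invariant subspace of $L$ associated with the eigenvalues of modulus greater than one. Let $p$ be the spectral projection onto $W$, and let $L_+$ be the restriction of $L$ to $W$. Since $\|L_+^{-j}\|$ decays geometrically, the limit
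$$Z=\lim_jL_+^{-j}pT^{(j)}=pt+\sum_{j\ge1}L_+^{-j}p\,\xi_j$$
exists a.s., and $\mathbb E_t|Z-pt|\le C'$ for a constant $C'$ independent of $t$.

Fix $N$, and choose $N$ non-zero points of $W$ in distinct $L_+$-orbits. A compact subset of $W\setminus\{0\}$ meets only finitely many of its images under integer powers of $L_+$. We can therefore choose small open balls $O_i$ around these points so that the sets $\hat O_i=\bigcup_{j\in\mathbb Z}L_+^jO_i$ are disjoint.

Put $h_i(t)=\Pr_t(Z\in\hat O_i)$. Deleting the first term of the path replaces $Z$ by $L_+Z$, so the Markov property gives $Rh_i=h_i$. By disjointness, $\sum_ih_i\le1$.

Let $O_i'$ be the ball concentric with $O_i$ of half its radius. If $pt\in L_+^jO_i'$, then Markov's inequality bounds $\Pr_t(L_+^{-j}Z\notin O_i)$ by a constant times $\|L_+^{-j}\|$. Taking $j$ large, we find that $h_i>2/3$ on a non-empty open set. If $|c_i|$ is the largest of $|c_1|,\dots,|c_N|$, then $|\sum_lc_lh_l|\ge|c_i|/3$ on that set. The $h_i$ are thus linearly independent, and $N$ was arbitrary.

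**Part 2.** We adapt the vanishing-energy argument of Priola and Zabczyk (2004). In a Gaussian model, the moment bound forces $L_a$ to be the regression coefficient. The $\xi_j$ are then i.i.d. Gaussian, with a positive definite covariance $\Sigma$. Replacing $h$ by $Rh$, we may assume that $Rh=h$ everywhere.

Let $z_1,\dots,z_n$ be the eigenvalues of $L$, with multiplicity. For $N\ge1$ and $j=nN$, define real coefficients $q_i$ by
$$\prod_{l=1}^n\Big(x^N-\frac1N\sum_{i=1}^Nz_l^{\,i}x^{N-i}\Big)=x^j-\sum_{i<j}q_ix^i.$$
The $l$-th factor vanishes at $z_l$, so the Cayley–Hamilton theorem gives $L^j=\sum_{i<j}q_iL^i$. Since $|z_l|\le1$, the non-leading coefficients of each factor have $\ell^1$ norm at most one and $\ell^2$ norm at most $N^{-1/2}$. Expanding the product and applying Young's inequality gives $\|q\|_2\le2^nN^{-1/2}$.

Now $T^{(j)}=L^jt+\sum_{i<j}L^i\xi_{j-i}$. Moving the starting point from $t$ to $t+y$ therefore has the same effect on $T^{(j)}$ as shifting each $\xi_{j-i}$ by $q_iy$. By Pinsker's inequality,
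$$|h(t+y)-h(t)|\le\|h\|_\infty\,\|q\|_2\,(y^\top\Sigma^{-1}y)^{1/2}.$$
Letting $N\to\infty$ shows that $h$ is constant.

**Three or more groups.** Let $n=1$, and let $R_1$ and $R_2$ be the round trips from group $0$ through groups $1$ and $2$. They have the form $R_ih(t)=\mathbb E[h(\ell_it+\zeta_i)]$, where $\zeta_i$ is Gaussian with variance $v_i>0$. If $d$ is fair, then $h=d(0,\cdot)$ is fixed by both. If $\ell_1\ell_2=0$, then $h$ is constant, so suppose otherwise.

The identities $h=R_1R_2h=R_2R_1h$ give
$$h(t)=\mathbb E[h(\ell_1\ell_2t+\zeta)]=\mathbb E[h(\ell_1\ell_2t+\zeta')],$$
where $\zeta$ and $\zeta'$ are Gaussian with variances $\ell_2^2v_1+v_2$ and $\ell_1^2v_2+v_1$. Suppose these differ, and say that $\zeta$ has the smaller one. Then $\tilde h(t)=\mathbb E[h(t+\zeta)]$ is invariant under convolution with a non-degenerate Gaussian. By the argument of part 2 with $L=1$, it is constant. So are $h$ and $d$.

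Equality of the two variances is a rational equation in the covariance parameters. It fails when the $T_a$ are independent given $A$ and $\operatorname{Var}(T_0\mid A=1)\ne\operatorname{Var}(T_0\mid A=2)$. It therefore holds only on a Lebesgue null set. ∎

## Appendix E. Proofs of Propositions 10 and 11

**Proof of Proposition 10.** Let $d$ be fair, monotone, and not a lottery. By Proposition 6, it has the same limits $d_-<d_+$ at $-\infty$ and $+\infty$ in both groups. Let $X^{(j)}$ be the counterfactual chain. For almost every starting point, $d(X^{(j)})$ is a bounded martingale, and so converges a.s.

The conditional variance of its next increment is $q(X^{(j)})$, where, writing $p$ for the transition density,
$$q(x)=\tfrac12\iint\big(d(y)-d(y')\big)^2p(x,y)\,p(x,y')\,dy\,dy'.$$
The function $q$ is positive, and it is lower semicontinuous by Fatou's lemma. It is thus bounded away from zero on compact sets. Since the martingale is bounded, $\sum_jq(X^{(j)})<\infty$ a.s. The absolute value of the score therefore tends to infinity.

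Because $d(X^{(j)})$ converges and $d_-\ne d_+$, the score tends either to $+\infty$ or to $-\infty$. Taking expectations of the martingale limit gives $d=d_-+(d_+-d_-)\,e$ a.e. ∎

**Proof of Proposition 11.** Let $d$ be feasible and fair, and define $d_j$ by $d_j(X)=\mathbb E[d(X)\mid A,[T]_j]$. Each $d_j$ is feasible. By martingale convergence and the positivity of $\pi_f$, we have $d_j\to d$ a.e. on $\mathcal X$, so the utilities converge. The fairness violation of $d_j$ is at most
$$\mathbb E|d_j(X_{a'})-d(X_{a'})|+\mathbb E|d_j(X)-d(X)|,$$
which tends to zero. Hence $\liminf_ju^*_{j,\epsilon}\ge u^*$ for every $\epsilon>0$.

Conversely, take $\epsilon_i\to0$, $j_i\to\infty$, and feasible $\epsilon_i$-fair policies $d_i$ at level $j_i$. Every subsequence has a further subsequence converging weak\* to a feasible policy $d$, along which the utilities converge to that of $d$. If $\phi(X)$ is a bounded function of $(A,[T]_j)$ and $j_i\ge j$, then
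$$\big|\mathbb E[\phi(X)(d_i(X_{a'})-d_i(X))]\big|\le\epsilon_i\|\phi\|_\infty.$$
Passing to the limit gives $\mathbb E[\phi(X)(d(X_{a'})-d(X))]=0$. The partitions generate the Borel sets, so $d$ is fair and has utility at most $u^*$. This gives the matching upper bound. ∎

## References

R. M. Anderson and W. R. Zame. Genericity with infinitely many parameters. *Advances in Theoretical Economics*, 1(1), 2001.

W. Bartoszek. Norm residuality of ergodic operators. *Bulletin de l'Académie Polonaise des Sciences, Série des Sciences Mathématiques*, 29:165–167, 1981.

D. Blackwell. On transient Markov processes with a countable number of states and stationary transition probabilities. *Annals of Mathematical Statistics*, 26:654–658, 1955.

S. Chiappa. Path-specific counterfactual fairness. In *AAAI*, 2019.

J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel Journal of Mathematics*, 13:255–260, 1972.

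S. Corbett-Davies, J. D. Gaebler, H. Nilforoshan, R. Shroff, and S. Goel. The measure and mismeasure of fairness. *Journal of Machine Learning Research*, 24, 2023. arXiv:1808.00023.

R. Dougherty and J. Mycielski. The prevalence of permutations with infinite cycles. *Fundamenta Mathematicae*, 144:89–94, 1994.

B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27:217–238, 1992.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

M. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. In *NeurIPS*, 2017.

R. Nabi and I. Shpitser. Fair inference on outcomes. In *AAAI*, 2018.

H. Nilforoshan, J. D. Gaebler, R. Shroff, and S. Goel. Causal conceptions of fairness and their consequences. In *ICML*, 2022. arXiv:2207.05302.

E. Priola and J. Zabczyk. Liouville theorems for non-local operators. *Journal of Functional Analysis*, 216:455–490, 2004.

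T. Szarek. On typical Markov operators acting on Borel measures. *Abstract and Applied Analysis*, 2005(5):489–497, 2005.

Y. Wu, L. Zhang, X. Wu, and H. Tong. PC-fairness: a unified framework for measuring causality-based fairness. In *NeurIPS*, 2019.
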